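# Integer Energies and Interior Jumps: Geodesics of Leaky ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the representation geodesics of Leaky ResNets of large effective depth $\tilde L$. Jacot and Kaiser showed that the rescaled Hamiltonian of such a path is close to its smallest cost of identity, provided that the momenta are bounded and the path is short. We prove a scale-adapted estimate which compares both quantities with an integer and which bounds the path length. For global minimizers it needs no assumption on the path. On every dataset with distinct inputs and distinct targets, the error is $O(\tilde L^{-1/2})$ when the ridge is a small multiple of $1/\tilde L$. If the target kernel is invertible, the error is $O(1/\tilde L)$, uniformly down to exact interpolation. We also answer a question left open by Jacot and Kaiser: geodesics can jump in the middle of the network. In our example the momenta diverge, so the earlier assumption is false in general, and the optimal parameter norm has a correction of exact order $\log^2\tilde L/\tilde L$.

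## 1 Introduction

Deep networks trained with weight decay tend to learn low-dimensional features in most of their layers. For fully-connected networks, the global minimizers on a finite dataset are approximately of rank one at large depth [2, 4]. More generally, most weight matrices are approximately of rank $k$ when the squared parameter norm is $kL+O(1)$ and the Jacobian has $k$ non-degenerate directions [3]. A related bias holds for ResNets with embedding layers [5].

In continuous depth, optimal representations follow Hamiltonian dynamics [6]. Jacot and Kaiser [1] used this to explain the bottleneck of Leaky ResNets as a separation of timescales, akin to the turnpike property [7]. Their main theorem ties the speed of the representation to the gap between its cost of identity and the rescaled Hamiltonian. To our knowledge it is still the strongest result on this Hamiltonian.

That theorem leaves three issues open. It is informative only if the momenta and the path length are controlled, and this was checked only numerically. The integrality of the limit is argued under further stability and convergence assumptions, without a rate. Finally, jumps in the middle of the network were neither observed nor excluded.

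In this paper we prove an estimate with an integer limit for all critical paths and all ranks (Theorem 1). For geodesics we bound its error in terms of the data, the ridge and the depth alone (Theorem 3). We then show that interior jumps and unbounded momenta both occur (Theorem 4).

## 2 Leaky ResNets

Let $X,Y\in\mathbb R^{w\times N}$ hold $N\ge2$ inputs and targets, and let $\sigma(z)=([z]_+,1)$ act on columns. Unmarked norms are Euclidean or Frobenius, and $s_j$ denotes the $j$-th singular value. A *path* solves
$$\partial_pA_p=-\tilde LA_p+W_p\sigma(A_p),\qquad A_0=X,\qquad p\in[0,1],\tag{1}$$
with square-integrable weights. We write $W_p=\tilde L(V_p,\beta_p)$, where the last column $\beta_p$ is the bias. As in [1], the loss is
$$\frac1N\|Y-A_1\|^2+\frac\lambda2E,\qquad E=\frac1{\tilde L}\int_0^1\|W_p\|^2dp.\tag{2}$$
A *geodesic* is a global minimizer of (2). For $\lambda=0$ it is a minimizer of $E$ subject to $A_1=Y$, and we denote this minimum by $E^*$.

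### 2.1 Hamiltonian Reformulation

A path is *critical* if there are absolutely continuous momenta $B_p$ with
$$(V_p,\beta_p)=B_p\sigma(A_p)^\top,\qquad \partial_pB_p=\tilde L\big(B_p-D_p\odot V_p^\top B_p\big),\tag{3}$$
where the entries of $D_p$ are subgradients of the ReLU at the entries of $A_p$. The Hamiltonian $\mathcal H$ of [1] is conserved along such a path. We work with its rescaling
$$h=-\tfrac2{\tilde L}\mathcal H=2\langle B_p,A_p\rangle-\|B_p\sigma(A_p)^\top\|^2 .$$

Let $K_p=\sigma(A_p)^\top\sigma(A_p)$ and $\|M\|_\gamma^2=\operatorname{Tr}[M(K_p+\gamma I)^{-1}M^\top]$. The quantity $\|A_p\|_\gamma^2$ is the stabilized *cost of identity* (COI). The main theorem of [1] starts from the identity
$$h=\|A_p\|_\gamma^2-\|\tilde L^{-1}\partial_pA_p+\gamma B_p\|_\gamma^2+\gamma\|B_p\|^2,\tag{4}$$
which follows from $\tilde L^{-1}\partial_pA_p+\gamma B_p=B_p(K_p+\gamma I)-A_p$. If $\|B_p\|\le b$ for all $p$, and $\ell_\gamma=\int_0^1\|\partial_pA_p\|_\gamma dp$, it concludes that
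$$-\big(\ell_\gamma/\tilde L+\sqrt\gamma\, b\big)^2\le h-\min_p\|A_p\|_\gamma^2\le\gamma b^2.\tag{5}$$
It also approximates the speed $\|\partial_pA_p\|_\gamma$ by $\tilde L(\|A_p\|_\gamma^2-h)^{1/2}$, up to $2\tilde L\sqrt\gamma\,b$.

### 2.2 Excess Norm

Let $a_i$ be the columns of $A_p$. We call $\delta_i=a_i-a_1$ the *chords* and put $\hat A_p=(\delta_2,\dots,\delta_N)$.

The *gate* $G_{ij}$ is the diagonal matrix whose $l$-th entry is the fraction of the segment $[a_j,a_i]$ on which the $l$-th coordinate is positive. Then $[a_i]_+-[a_j]_+=G_{ij}(a_i-a_j)$, so that
$$\partial_p\delta_i=\tilde L(V_pG_{i1}-I)\delta_i.$$
The *chord Jacobian* $J_i$ is the solution operator of this linear equation from $p=0$ to $p=1$. For $1\le k\le w$, the *rank-$k$ excess* is
$$\Delta_k=\sum_{i=2}^N\Big(E-k\tilde L-2\sum_{j\le k}\log s_j(J_i)\Big).\tag{6}$$

Every summand is non-negative by Lemma 5 below. The excess is bounded when $E\le k\tilde L+O(1)$ and the $s_k(J_i)$ are bounded below. This is a version for chords of the condition used in [3], where the idea of comparing the parameter norm with a log-determinant comes from.

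## 3 Bottleneck Structure of Geodesics

### 3.1 Separation of Timescales

Following a suggestion of [1], we let $\gamma$ vary with the scale of the layer.

**Theorem 1.** *Consider a critical path with $\hat X\ne0$ and an integer $1\le k\le w$. Put*
$$\epsilon=\frac{1+\Delta_k}{\tilde L},\qquad r_p=\|\hat A_p\|+e^{-p\tilde L/4}\|\hat X\|,$$
$$c=\max_p\max\{1,\ r_p\|B_p\|,\ \epsilon\|A_p\|^2\},\qquad\gamma_p=\frac{\epsilon r_p^2}c.$$
*Then the following hold with a universal constant $C$.*

1. *The rescaled Hamiltonian and the minimal COI are close to $k$:*
$$|h-k|\le Cc\epsilon,\qquad \Big|\min_p\|A_p\|_{\gamma_p}^2-k\Big|\le Cc\epsilon .$$
2. *For each $\eta\in(0,1)$, we have $\big|\|A_p\|^2_{\gamma_p}-k\big|\le Cc\epsilon/\eta^2$ outside a set of layers of measure at most $\eta$.*
3. *At every layer, the speed is determined by the COI:*
$$\Big|\|\partial_pA_p\|_{\gamma_p}-\tilde L\sqrt{\big|\|A_p\|^2_{\gamma_p}-k\big|}\Big|\le C\tilde L\sqrt{c\epsilon}.$$
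4. *The path is short: $\int_0^1\|\partial_pA_p\|_{\gamma_p}dp\le C\tilde L\sqrt{c\epsilon}$.*

In contrast with (5), the bound on the length is a conclusion, and the momenta may be large where the representation is small. No stability or convergence of the representations is assumed.

The argument of [3] places the weights within $O(\sqrt\epsilon)$ of a rank-$k$ matrix on most layers. To reach an error of order $\epsilon$, we show that the $k$-planes carried by different chords agree to second order. This order cannot be improved for critical paths.

**Proposition 2.** *For each $k\ge3$ there is an input matrix $X$ with the following property. For every $\tilde L\ge1$ and $\Delta\in[0,\tilde L]$, some critical path has $\Delta_k=\Delta$, $c=O(1)$ and $h=k-\Delta/(k\tilde L)$.*

### 3.2 Removing the Assumptions on the Path

**Theorem 3.** *Let $w\ge2$, and let $X$ and $Y$ each have pairwise distinct columns. There are $\lambda_0,L_0,C>0$, depending only on $X$ and $Y$, such that for $\tilde L\ge L_0$ and $0\le\lambda\le\lambda_0/\tilde L$ geodesics exist and satisfy $\Delta_1\le C$. Moreover:*

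1. *If $\lambda>0$, every geodesic is critical, and Theorem 1 holds with $k=1$ and $c\epsilon\le C/(\sqrt\lambda\,\tilde L)$.*
2. *If $\sigma(Y)$ has rank $N$, every geodesic is critical, including for $\lambda=0$, and Theorem 1 holds with $k=1$ and $c\epsilon\le C/\tilde L$. In particular $\mathcal H=-\tilde L/2+O(1)$.*

The rank condition holds for almost every positive $Y$ when $w\ge N-1$. A ridge of order at most $1/\tilde L$ is needed for the minimizers to fit the data, because a path ending near $Y$ has $E\ge\tilde L-C$.

The value $k=1$ is expected from [2, 4]. What is new is the control of the Hamiltonian, the momenta and the length. In case 2, for instance, $\gamma_p\|B_p\|^2\le C/\tilde L$ at every layer, a uniformity that [1] anticipated heuristically.

### 3.3 A Jump in the Middle

Let $\mathbf e_1,\mathbf e_2,\dots$ be the standard basis of $\mathbb R^w$, with $w\ge2$. Consider the task of exchanging two of three points on a line:
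$$X=\mathbf e_1(1,2,3),\qquad Y=\mathbf e_1(1,3,2).$$
Let $\zeta_p$ be the sine of the angle between $\delta_2$ and $\delta_3$. It vanishes exactly when the three points are collinear.

**Theorem 4.** *There are $\lambda_0,L_0,p_0,C>0$ and $E_\infty$, depending only on $w$, such that the following hold for $\tilde L\ge L_0$, $0\le\lambda\le\lambda_0/\tilde L$ and every geodesic.*

1. *There is an interval $I\subset[p_0,1-p_0]$ of length at most $C/\tilde L$ across which $\zeta_p$ changes by at least $1/C$. For any $0<\gamma_p\le\|\hat A_p\|^2$, the mean of $\|\partial_pA_p\|_{\gamma_p}$ on $I$ is at least $\tilde L/C$. Outside $[p_0,1-p_0]$ we have $\zeta_p\le C/\log\tilde L$.*
2. *Any momenta satisfying (3), which exist if $\lambda>0$, obey*
$$\max_p\|B_p\|\ge\frac{\sqrt{\tilde L}}{C\log\tilde L},\qquad 1-h\ge\Big(\frac{\log\tilde L}{4\tilde L}\Big)^2.$$
3. *The minimal interpolating norm satisfies*
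$$\frac{\log^2\tilde L}{C\tilde L}\le E^*-\tilde L-E_\infty\le\frac{C\log^2\tilde L}{\tilde L}.$$

The mechanism is as follows. Points on a ray cannot be reordered without biases, and biases are cheap when the representation is small. Shrinking by a power of $\tilde L$ and growing back costs only $O(\log^2\tilde L/\tilde L)$, provided each phase takes a fixed fraction of the depth. The geodesic therefore shrinks, jumps, and grows again.

No bound $b$ independent of $\tilde L$ is available in (5) for these geodesics. Theorem 3 still applies to them, and gives $h\to1$ for $\lambda=\lambda_0/\tilde L$.

## 4 Conclusion

For geodesics, the separation of timescales and the integer limit of the Hamiltonian hold without assumptions on the momenta or the length, and the fast layers can lie deep inside the network.

Three questions remain. For non-global minima of higher rank, Theorem 1 needs bounds on $\Delta_k$ and $c$, which we do not derive from local minimality. When the target kernel is singular, our bound deteriorates as $\lambda\to0$. Finally, the rate $1/\tilde L$ is optimal for critical paths, but for geodesics our lower bound is only $\log^2\tilde L/\tilde L^2$.

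## A Proofs

We put $T=\tilde L$ and use the time $t=Tp\in[0,T]$, with dots for derivatives. With $n=\|V\|^2+\|\beta\|^2$,
$$\dot a_i=-a_i+V[a_i]_++\beta,\qquad E=\int_0^Tn\,dt .$$

On a critical path, $V$ and $\beta$ are continuous and $h=2\langle B,A\rangle-n$. We have $D\odot A=[A]_+$, and $\frac d{dt}[A]_+=D\odot\dot A$ almost everywhere. Hence (3) gives $\dot h=0$ and $\frac d{dt}\langle B,A\rangle=\|\beta\|^2$. This yields a balancedness relation, as in [1]:
$$\dot n=2\|\beta\|^2.\tag{7}$$

### A.1 Excess Norm

Let $G(t)$ be measurable and diagonal, with entries in $[0,1]$. Let $S(t)\in\mathbb R^{w\times k}$ solve $\dot S=(VG-I)S$, where $S(0)$ has orthonormal columns. Let $\Pi$ be the orthogonal projection onto $\operatorname{Im}S$, let $\Pi^\perp=I-\Pi$, and define the *defect*
$$q=\|V-\Pi G\|^2+\|\beta\|^2+\operatorname{Tr}[\Pi(I-G^2)].$$

**Lemma 5.**

- **(a)** $q=n-k-\frac d{dt}\log\det S^\top S$.
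- **(b)** $\|V-\Pi\|^2+\|\beta\|^2\le2q$. *Each of $\Pi^\perp V$, $\Pi(I-G)^{1/2}$, $\Pi(I-G)$ and $\Pi(I-G^2)$ has norm at most $\sqrt q$.*
- **(c)** $\|y-\Pi Gy\|\le2\|\Pi^\perp y\|+q\|y\|$ *for every vector $y$.*
- **(d)** *If $\dot y=(VG-I)y+g$, then $\frac d{dt}\|\Pi^\perp y\|\le\frac{q-1}2\|\Pi^\perp y\|+\|\Pi^\perp g\|$.*
- **(e)** *If $\Pi',q'$ come from another gate and another initial $k$-frame, then*
$$\|\Pi-\Pi'\|_{op}(t)\le e^{-t}+C\int_0^te^{s-t}(q+q')\,ds.$$

*Proof.* (a) Expanding gives $q=n+k-2\operatorname{Tr}[\Pi VG]$, while $\frac d{dt}\log\det S^\top S=2\operatorname{Tr}[\Pi VG]-2k$.

(b) This follows from $0\le I-G\le I-G^2\le I$ and $\Pi^\perp V=\Pi^\perp(V-\Pi G)$.

(c) Write $y-\Pi Gy=\Pi^\perp y+\Pi(I-G)\Pi^\perp y+\Pi(I-G)\Pi y$ and use (b).

(d) We have $\dot\Pi=F+F^\top$ with $F=\Pi^\perp VG\Pi$. For $v=\Pi^\perp y$ this gives
$$\tfrac12\tfrac d{dt}\|v\|^2=-\|v\|^2+\langle v,\Pi^\perp VGv\rangle+\langle v,g\rangle .$$
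Now use $\|\Pi^\perp V\|-1\le\sqrt q-1\le(q-1)/2$.

(e) Let $\Theta=\Pi'-\Pi$ and $Q=q+q'$. By (b), $\|\Theta\|\le2\sqrt Q$ and $F=\Pi^\perp V\Pi+O(Q)$, and likewise for $F'$. Hence
$$F'-F=\Pi^\perp V\Theta-\Theta V\Pi'+O(Q)=-\Theta\Pi'+O(Q).$$
Since $\Theta\Pi'+\Pi'\Theta=\Theta+\Theta^2$, we get $\dot\Theta=-\Theta+O(Q)$, with universal constants. Integrate, using $\|\Theta(0)\|_{op}\le1$. ∎

We also need to follow the base point $a_1$. Take $G=G_{21}$ and $\delta=\delta_2$, and let $|\delta|$ be the entrywise absolute value. Checking the possible signs in each coordinate gives
$$[a_1]_+=Ga_1+\omega,\quad \omega=G(I-G)|\delta|,\qquad\text{so}\qquad \dot a_1=(VG-I)a_1+\beta+V\omega .\tag{8}$$
Here $\omega=(I-G)^{1/2}\omega'$ with $\|\omega'\|\le\|(I-G)^{1/2}\delta\|$. For any $\Pi,q$ attached to this gate, Lemma 5(b) therefore gives
$$\|\omega\|\le\sqrt q\|\delta\|+\|\Pi^\perp\delta\|,\qquad\max\{\|\Pi\omega\|,\|\Pi^\perp V\omega\|\}\le q\|\delta\|+\sqrt q\|\Pi^\perp\delta\|.\tag{9}$$

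### A.2 Separation of Timescales

**Proof of Theorem 1.** For each $i\ge2$, apply Lemma 5 to $G_{i1}$ and the top $k$ right singular vectors of $J_i$. This gives projections $\Pi_i$ and defects $q_i$. By (a), $q=\sum_iq_i$ has integral $\Delta:=\Delta_k$. Define
$$\bar q(t)=q(t)+\int_0^te^{(s-t)/2}q(s)\,ds,\qquad\rho=\bar q+\min\{1,e^{\Delta/2-t/4}\}.$$
Then $\int_0^T\rho\le3\Delta+(2\Delta+4)\le5\epsilon T$. Put
$$\Pi=\Pi_2,\qquad u=a_1-\Pi[a_1]_+,\qquad Z=A-(\Pi,u)\sigma(A).$$

*(1) Bound on $Z$.* The first column of $Z$ is zero, and its $i$-th column is $\delta_i-\Pi G_{i1}\delta_i$. By Lemma 5(d),
$$\|\Pi_i^\perp\delta_i\|\le\min\{\|\delta_i\|,e^{(\Delta-t)/2}\|\delta_i(0)\|\}\le\rho\,\big(\|\delta_i\|+e^{-t/4}\|\delta_i(0)\|\big).$$
By (e), $\|\Pi-\Pi_i\|_{op}\le C\rho$. Together with (c), this gives $\|Z\|\le C\rho r$.

*(2) Bound on $u$.* Let $a=\max_t\|A\|$ and $x=\|\Pi^\perp\delta_2\|$, so that $x\le2a\min\{1,e^{(\Delta-t)/2}\}$. By (9) and $\sqrt q\le(1+q)/2$, both $\|\Pi\omega\|$ and $\|\Pi^\perp V\omega\|$ are at most $3aq+x/2$.

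For $y=\|\Pi^\perp a_1\|\le a$, equation (8) and Lemma 5(d) give
$$\dot y\le-y/2+\sqrt q+4aq+ae^{(\Delta-t)/2}.$$
Integrating, and using Cauchy–Schwarz for the term $\sqrt q$,
$$y\le\sqrt{2\bar q}+4a\bar q+a(1+t)e^{(\Delta-t)/2}.$$
Since also $y\le a$, we obtain $y\le C(\sqrt\rho+a\rho)$. As $u=a_1-\Pi G_{21}a_1-\Pi\omega$, Lemma 5(c) yields $\|u\|\le C(\sqrt\rho+a\rho)$.

*(3) The Hamiltonian.* By (3), $\langle B,A\rangle=\langle V,\Pi\rangle+\langle\beta,u\rangle+\langle B,Z\rangle$. Hence
$$h=k-\|V-\Pi\|^2-\|\beta\|^2+2\langle\beta,u\rangle+2\langle B,Z\rangle,\tag{10}$$
and so $|h-k|\le C(\rho+a\rho^{3/2}+c\rho)$. Evaluate this at a time when $\rho\le5\epsilon$. Since $a^2\epsilon\le c$ and $c\ge1$, we get $|h-k|\le Cc\epsilon$.

*(4) The COI and the speed.* We have $\gamma\|B\|^2\le c\epsilon$. So at all times (4) gives
$$\|\dot A+\gamma B\|_\gamma^2=\|A\|_\gamma^2-k+O(c\epsilon).$$
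This proves $\|A\|_\gamma^2\ge k-Cc\epsilon$. It also proves item 3, because $\|\gamma B\|_\gamma\le\sqrt\gamma\|B\|$.

For the upper bound, use the ridge regression formula
$$\|A\|_\gamma^2=\min_M\big\{\|M\|^2+\gamma^{-1}\|A-M\sigma(A)\|^2\big\}$$
with $M=(\Pi,u)$. It gives
$$\|A\|^2_\gamma\le k+\|u\|^2+\|Z\|^2/\gamma\le k+Cc\epsilon(1+\rho/\epsilon)^2 .$$
The mean of $\rho/\epsilon$ is at most $5$. This completes item 1. Markov's inequality gives item 2, and integrating item 3 gives item 4. ∎

**Proof of Proposition 2.** Take $w=k$ and $N=k+1$. Let the columns of $X$ be affinely independent and at distance less than $1$ from the all-ones vector $\mathbf 1$. Since $k\ge3$, there is a skew-symmetric $\Omega$ with $\Omega\mathbf 1=0$ and $\|\Omega\|^2=\Delta/(kT)$. Put
$$A=e^{t\Omega}X,\qquad(V,\beta)=(I+\Omega,0),\qquad B=e^{t\Omega}(I+\Omega,0)\,\sigma(X)^{-\top}.$$
The entries of $A$ stay positive, so all gates equal $I$, and (1) and (3) hold by substitution. The matrices $A$ and $B$ are bounded, and $J_i=e^{T\Omega}$ is orthogonal. Thus $\Delta_k=kT\|\Omega\|^2=\Delta$, $c=O(1)$, and $h=2\operatorname{Tr}V-\|V\|^2=k-\|\Omega\|^2$. ∎

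### A.3 Geodesics

**Proof of Theorem 3.** Constants now depend on $X$ and $Y$.

*(1) A competitor.* We first show that any $N$ distinct points can be steered to any $N$ distinct points. The construction is in the spirit of [8].

With $V=0$ and a constant bias we realize $x\mapsto e^{-1}x+z$ for any $z$. Next, let $M(t)$, $t\in[0,1]$, be a smooth path of invertible matrices starting at $I$. If $z$ has large positive entries, the points $z+M(t)y_i$ stay positive. They then solve the ODE with $V=I+\dot MM^{-1}$ and $\beta=-\dot MM^{-1}z$. Composing these moves realizes every orientation-preserving affine map on a finite set.

For $j\ne l$, the weights $V=\mu\mathbf e_j\mathbf e_l^\top$, $\beta=0$ realize $x\mapsto e^{-1}(x+\mu[x_l]_+\mathbf e_j)$. We can therefore add any linear combination of the functions $[x_l-\theta]_+$ to $x_j$. If the $l$-th coordinates are distinct, this sets the $j$-th coordinates arbitrarily.

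Now rotate the source and the target so that each has distinct first coordinates. Make the second coordinates of the source distinct, use them to set the first coordinates, and use those to set all the others. Then undo the rotation of the target.

Following the rank-one construction of [2], steer $X$ to $\mathbf e_1(1,\dots,N)$, wait there with $(V,\beta)=(\mathbf e_1\mathbf e_1^\top,0)$, and steer to $Y$. This gives $E^*\le T+C$ for large $T$.

Geodesics exist by the direct method. Indeed, weights bounded in $L^2$ give bounded equicontinuous paths, and (1) is linear in the weights, so it passes to weak limits. Each geodesic satisfies
$$\tfrac2{\lambda N}\|Y-A(T)\|^2+E\le E^*\le T+C,\tag{11}$$
where the first term is absent if $\lambda=0$. Thus $\|Y-A(T)\|^2\le N\lambda_0$. We choose $\lambda_0$ so small that the columns of $A(T)$ are uniformly separated and, in case 2, $s_N(\sigma(A(T)))\ge s_N(\sigma(Y))/2$.

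*(2) The chords.* Let $\phi(t)=\frac12\int_0^t(n-1)$. For each pair $i\ne j$, apply Lemma 5 with $k=1$, the gate $G_{ij}$ and the direction of $x_i-x_j$. The defect $q_{ij}\ge0$ satisfies
$$\int_0^tq_{ij}=2\phi(t)-2\log\frac{\|a_i(t)-a_j(t)\|}{\|x_i-x_j\|}.$$
At $t=T$ the right side is $E-T+O(1)$. With (11), it follows that
$$E=T+O(1),\qquad\int_0^Tq_{ij}\le C,\qquad C^{-1}e^{\phi}\le\|a_i-a_j\|\le Ce^\phi .\tag{12}$$
Since $s_1(J_i)\ge\|\delta_i(T)\|/\|\delta_i(0)\|$, we get $\Delta_1\le C$. Also, (11) now gives $\|Y-A(T)\|^2\le C\lambda$.

Write $q,G,\Pi,\delta$ for the objects attached to the pair $(2,1)$. We have $q=n+1-2\operatorname{Tr}[\Pi VG]\ge(\|V\|-1)^2$. Therefore
$$\dot\phi\ge\|V\|-1\ge-\sqrt q\ge-\tfrac14-q.$$
So $e^{-t/4}\le Ce^\phi$, and hence $r\le Ce^\phi$.

Let $v=\Pi^\perp a_1$. Since $\Pi^\perp\delta=0$, equations (8) and (9) and Lemma 5(d) give
$$\|v(t)\|\le C\|v(0)\|+C\int_0^te^{(s-t)/2}\big(\|\beta\|+q\|\delta\|\big)\,ds.\tag{13}$$

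*(3) The momenta.* We use the nonsmooth maximum principle [9, Theorem 22.26]. It applies because, for each control value, the dynamics are Lipschitz in the state, with a constant $1+\|V\|$ that is integrable along the minimizer. It provides a multiplier $\nu\in\{0,1\}$ and an absolutely continuous $B$, with $(\nu,B(t))\ne0$ for all $t$, such that:

- $B$ solves the adjoint equation in (3);
- for almost every $t$, $(V,\beta)$ maximizes $M\mapsto\langle B,M\sigma(A)\rangle-\frac\nu2\|M\|^2$, that is, $\nu(V,\beta)=B\sigma(A)^\top$;
- if $\lambda>0$, then $B(T)=\frac{2\nu}{\lambda N}(Y-A(T))$.

In both cases of the theorem, $\nu=0$ would force $B(T)=0$. So $\nu=1$ and the geodesic is critical.

By (3), $-\frac d{dt}\|B\|\le(\|V\|-1)\|B\|\le\dot\phi\|B\|$. Hence $\|B(t)\|\le e^{\phi(T)-\phi(t)}\|B(T)\|$. Since $\phi(T)=O(1)$ and $r\le Ce^\phi$, we obtain
$$r\|B\|\le C\|B(T)\|\quad\text{at all times.}$$
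In case 1, $\|B(T)\|\le C/\sqrt\lambda$ by step (2). In case 2, (7) gives $n(T)\le E/T+2\int\|\beta\|^2\le C$, so $\|B(T)\|\le\sqrt{n(T)}/s_N(\sigma(A(T)))\le C$.

*(4) The base point.* It remains to show that $\|A\|\le C\sqrt T$. By (7), $\phi$ is convex, so $\phi\le C$. The chords are then bounded, and so is $v$ by (13).

Write $a_1=\mu\delta+v$ and $\xi=\delta/\|\delta\|$. Taking the inner product of (8) with $\xi$ gives
$$\dot\mu\|\delta\|=\langle\dot\xi,v\rangle+\langle\xi,(V-\Pi G)Gv\rangle-\langle\xi,(I-G^2)v\rangle+\langle\xi,\beta+V\omega\rangle .$$
Here $\|\dot\xi\|=\|\Pi^\perp VG\xi\|\le\sqrt q$ and $\|V\|\le1+\sqrt q$. By Lemma 5(b) and (9), $|\dot\mu|e^\phi\le C(\sqrt q+q)$.

Fix $t$. By convexity, $\phi\ge\phi(t)$ on $[0,t]$ or on $[t,T]$. Also $\mu(0)$ and $\mu(T)$ are bounded. Integrating $\dot\mu$ over that interval gives
$$|\mu(t)|e^{\phi(t)}\le C+C\int_0^T(\sqrt q+q)\le C\sqrt T.$$
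Thus $\epsilon\|A\|^2\le C$. So $c\le C(1+\|B(T)\|)$, while $\epsilon\le C/T$. ∎

### A.4 The Interior Jump

Now $X,Y$ are as in Section 3.3, and constants depend only on $w$. We separate shape from scale using the reparametrization symmetry of [1].

The *reduced system* acts on triangles $(z_1,z_2,z_3)$ with $z_1=0$ by
$$\dot z_i=-z_i+U\big([z_i+\theta]_+-[\theta]_+\big),\qquad\|U\|\le1,\quad\theta\in\mathbb R^w,\tag{14}$$
with measurable controls $U,\theta$. Its flows fix $0$ and are $1$-Lipschitz. In particular, sides never grow and errors are never amplified.

For any path, let $\psi(t)=\int_0^t(\|V\|-1)$. In the time $\int\|V\|$, the points $z_i=e^{-\psi}\delta_i$ solve (14) with $U=V/\|V\|$ and $\theta=e^{-\psi}a_1$. Moreover,
$$E=T+2\psi(T)+\Gamma,\qquad\Gamma=\int_0^T\big(\dot\psi^2+\|\beta\|^2\big)\,dt.\tag{15}$$

Let $\mathcal R$ be the closure of the set reachable from $\hat X$ under (14). It is invariant under the flows of (14). Define
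$$\Lambda=\max\{s\ge0:s\hat Y\in\mathcal R\},\qquad E_\infty=-2\log\Lambda .$$
We have $\Lambda\le1/2$ because sides do not grow, and $\Lambda>0$ because an interpolating path exists.

A *flat* triangle consists of three distinct collinear points. It has a middle vertex and two *gaps*, the distances from that vertex to the other two.

**Lemma 6.** *Let $z,z'$ be flat with the same middle vertex, and let each gap of $z'$ be at most the corresponding gap of $z$. For $\tau\ge4$, system (14) steers $z$ to within $C'/\tau$ of $z'$ in time at most $C'\tau$. Here $C'$ depends only on upper and lower bounds for the gaps.*

*Proof.* When $\theta$ has large positive entries, (14) is linear. Let $\xi(t)$ be a path of unit vectors starting at the direction of the triangle. The control $U=(\sqrt{1-\|\dot\xi\|^2}\,\xi+\dot\xi)\xi^\top$ makes the triangle follow $\xi$. So any direction is reached in time $\tau$, with the size multiplied by a factor in $[e^{-\pi^2/\tau},1]$.

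If the triangle lies along $\mathbf e_1$ with middle vertex $z_m$, take $U=\mathbf e_1\mathbf e_1^\top$ and $\theta=-z_m$. The lower gap then decays at rate $1$, and the upper gap is constant.

Now rotate onto $\mathbf e_1$, shrink one gap by the required ratio, rotate by $\pi$, shrink the other gap, and rotate to the direction of $z'$. ∎

**Lemma 7.** *$E^*\le T+E_\infty+C\log^2T/T$ for large $T$.*

*Proof.* Let $\tau$ be large.

*(1) Shortening.* Take a solution of (14), of arbitrary duration, from $\hat X$ to within $1/\tau$ of $\Lambda\hat Y$. Its sides stay in $[\Lambda/2,2]$.

For $i=2,3$ we have $\dot z_i=(UG_i-I)z_i$ for some gate $G_i$. By Lemma 5(a), the defect in the direction of $z_i$ is at most $-2\frac d{dt}\log\|z_i\|$, so its integral is at most $C$. Since $\zeta=\|\Pi_2-\Pi_3\|_{op}$, Lemma 5(e) gives $\int\zeta\le C$.

By the law of sines there is $\zeta_0>0$ such that, when $\zeta<\zeta_0$, one angle is obtuse and within $C\zeta$ of $\pi$. Opening this angle gives a flat triangle within distance $C\zeta$, whose gaps are the two adjacent sides.

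The function $\zeta$ is $C$-Lipschitz in time and has bounded integral. So $\{\zeta\ge\zeta_0\}$ is covered by at most $C$ intervals of length $2$. On each remaining interval the obtuse vertex is constant.

If a remaining interval is longer than $2\tau$, choose $t'$ in its first $\tau$ units and $t''$ in its last $\tau$ units, both with $\zeta\le C/\tau$. Sides do not grow, so Lemma 6 applies to the two associated flat triangles. Replace the controls on $[t',t'']$ by those of Lemma 6.

There are at most $C$ replacements, and each adds an error of at most $C/\tau$. The new solution has duration at most $C\tau$ and ends within $C/\tau$ of $\Lambda\hat Y$.

*(2) Smoothing.* Since $\|z_i\|\le2$, clipping $\theta$ to $[-2,2]^w$ does not change the solution. The controls now lie in a compact set, and we use the classical chattering argument [10].

Divide time into cells of length $\tau^{-2}$, dropping an incomplete last cell. On each cell, freeze $z$ at its initial value. By Carathéodory's theorem, the mean velocity of $(z_2,z_3)$ is a convex combination of the velocities given by $2w+1$ control values. Applying these values in turn creates an error $O(\tau^{-4})$ per cell. The result is a piecewise constant control with $O(\tau^3)$ switches and total error $O(1/\tau)$.

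Set $\theta=\mathbf e_1$ for negative times, and $\theta=\Lambda\mathbf e_1$ on the last $\tau^{-4}$ units of time. Replace $\theta$ by its average over the preceding $\tau^{-4}$ units. This changes $\theta$ on a set of measure $O(1/\tau)$, and gives $\|\dot\theta\|\le C\tau^4$.

The points $a_i=z_i+\theta$ now form a network path with $V=U$ and $\beta=\dot\theta+\theta-U[\theta]_+$. It starts at $X$, ends within $\eta=C/\tau$ of $\Lambda Y$, and has $\int\|\beta\|^2\le C\tau^9$.

*(3) Exact landing.* Write the endpoint as $\mathbf e_1m_0+P$, where $m_0$ is its first row. Let $y=(1,3,2)$ and $\mathbf 1=(1,1,1)$. Let $\chi$ equal $1$ on $[0,1]$, equal $0$ on $[2,3]$, and be affine in between. For $t\in[0,3]$ put
$$m=\Lambda y+\chi(m_0-\Lambda y),\qquad\kappa=\sqrt\eta\min\{t,1,3-t\},$$
$$A=\mathbf e_1m+\kappa\,\mathbf e_2(m-2\Lambda\mathbf 1)+\chi e^{-t}P.$$
This curve joins the endpoint to $\Lambda Y$, and
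$$\dot A+A=\mathbf e_1m+(\kappa+\dot\kappa)\mathbf e_2(m-2\Lambda\mathbf 1)+F,$$
where $F=O(\eta)$ is supported in $[1,2]$. Since $m>0$, the first two terms are combinations of the rows $m$ and $\mathbf 1$ of $\sigma(A)$.

On $[1,2]$, the rows $m$, $\eta^{-1/2}[A_{2\cdot}]_+$ and $\mathbf 1$ are within $O(\sqrt\eta)$ of the basis $\Lambda(1,3,2)$, $\Lambda(0,1,0)$, $(1,1,1)$. So $F$ is produced by weights $O(\eta)$ on the first neuron and the bias, and $O(\sqrt\eta)$ on the second neuron.

Altogether $V_{11}=1+O(\eta)$, and all other weights are $O(\sqrt\eta)$. Thus $\|V\|^2\le1+C\eta$ on $[0,3]$.

*(4) Scaling.* Choose $\tau$ to be a small multiple of $T$. We have built a path from $X$ to $\Lambda Y$ of duration $T_0\le T/2$, with $\int\|V\|^2\le T_0+C/T$ and $\int\|\beta\|^2\le CT^9$. Multiplying the activations and the bias by $T^{-5}$ gives a path from $T^{-5}X$ to $T^{-5}\Lambda Y$ of cost at most $T_0+C/T$.

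Let $T'=(T-T_0)/2$. In time $T'$, the weights $V=(1+d/T')\mathbf e_1\mathbf e_1^\top$, $\beta=0$ multiply points on the positive $\mathbf e_1$-axis by $e^d$, at cost $T'+2d+d^2/T'$. Prepend this move with $d=-5\log T$, and append it with $d=5\log T-\log\Lambda$. The three costs add up to the claimed bound. ∎

**Proof of Theorem 4.** Take a geodesic and let $d=\|Y-A(T)\|$. Steps (1) and (2) of the proof of Theorem 3 apply, and we may assume $d\le1/8$.

*(1) The remainder $\Gamma$ is small.* Let $s=e^{-\psi(T)}$, so that $s\hat A(T)\in\mathcal R$. Run (14) for a long time with $U=\mathbf e_1\mathbf e_1^\top$ and large $\theta$. This shows that the projection of $s\hat A(T)$ onto the $\mathbf e_1$-axis lies in $\mathcal R$.

This projection is flat, with middle vertex $3$ and gaps at least $s(1-4d)$. Lemma 6 with $\tau\to\infty$ gives $s(1-4d)\le\Lambda$. Hence $2\psi(T)\ge E_\infty-Cd$, and by (15),
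$$E\ge T+E_\infty-Cd+\Gamma .\tag{16}$$
Insert this into (11) and use Lemma 7. If $\lambda=0$ then $d=0$, and otherwise $Cd-\frac2{3\lambda}d^2\le C'\lambda$. In both cases
$$\Gamma\le C\log^2T/T.\tag{17}$$

We record three consequences.

- By Cauchy–Schwarz, $|\psi(t)-\psi(t')|\le\sqrt{\Gamma|t-t'|}\le\Gamma+|t-t'|/4$.
- We have $0\le\phi-\psi\le\Gamma/2$, so by (12) all three sides are comparable to $e^\psi$.
- By (12) and Lemma 5(e), $\int_0^T\zeta\le C$.

*(2) Bending requires a small scale.* We claim that for all $t$ and all $1\le R\le1/\Gamma$,
$$\zeta(t)\le C/R+C\sqrt{R\Gamma}\,e^{-\psi(t)}.\tag{18}$$

Let $q=\sum_{i>j}q_{ij}$ and $\varrho(t)=\zeta(t)+q(t)+\int_0^te^{(t'-t)/4}q(t')\,dt'$, so that $\int\varrho\le C$. Put $m(t)=\sqrt\Gamma+e^{\psi(t)}\varrho(t)$.

Since $v(0)=0$, (13) and the consequences above give $\|v\|\le Cm$. So each $a_i$ is within $Cm$ of its projection $\mu_i\xi$ onto the line spanned by $\xi=\delta_2/\|\delta_2\|$.

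Suppose that $\mu_i<0<\mu_j$. The vectors $[\mu_i\xi]_+$ and $[\mu_j\xi]_+$ have disjoint supports, so their distance is at most $\max\{|\mu_i|,|\mu_j|\}$. On the other hand, the last term of the defect gives
$$\|[a_i]_+-[a_j]_+\|\ge(1-q)\|a_i-a_j\|\ge|\mu_i|+|\mu_j|-Cm .$$
Hence $\min\{|\mu_i|,|\mu_j|\}\le Cm$. Applying this to the extreme values of $\mu$ shows that $A(t)$ is within $Cm(t)$ of three points on a common ray from the origin. The same is immediate if no two $\mu_i$ have opposite signs.

If $t\ge R$, choose $t'\in[t-R,t]$ with $\varrho(t')\le C/R$. If $t<R$, choose $t'=0$, where the points lie exactly on a ray. Starting at $t'$, evolve the nearby points $a_i'$ of the ray with the same $V$ and zero bias. By positive homogeneity they remain on a common ray, and
$$\tfrac d{dt}\|a_i-a_i'\|\le\dot\psi\,\|a_i-a_i'\|+\|\beta\| .$$
On $[t',t]$, the function $\psi$ varies by at most $1$, and $\int\|\beta\|\le\sqrt{R\Gamma}$. So $A(t)$ is within $C\sqrt{R\Gamma}+Ce^{\psi(t)}/R$ of three collinear points.

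A triangle with sides comparable to $e^\psi$ is at distance at least $\zeta e^\psi/C$ from any collinear triple. This proves (18).

*(3) The jump.* Take $R=\log T$ in (18). By (17), $\zeta\le C/\log T$ wherever $\psi\ge-\frac13\log T$.

We have $\psi(0)=0$ and $\psi(T)=O(1)$. For a small constant $p_0$, (17) therefore gives $|\psi|\le\frac13\log T$ outside $[2p_0T,(1-2p_0)T]$. This proves the last claim of item 1.

The triangle is obtuse at vertex $2$ when $t=0$, and at vertex $3$ when $t=T$. So at some time $t_*$ it has no obtuse angle. Its sides are comparable, so the law of sines gives $\zeta(t_*)\ge1/C$. Consequently
$$\psi(t_*)<-\tfrac13\log T,\qquad t_*\in[2p_0T,(1-2p_0)T].$$
Since $\int\zeta\le C$, some $t'\in[t_*-C,t_*]$ has $\zeta(t')\le\zeta(t_*)/2$. Let $I=[t'/T,t_*/T]$.

For $\gamma\le\|\hat A\|^2$, Cauchy–Schwarz gives
$$\|\dot\delta_i\|\le\|\dot A\|_\gamma\big(\|\sigma(a_i)-\sigma(a_1)\|^2+2\gamma\big)^{1/2}\le C\|\dot A\|_\gamma\|\delta_i\|.$$
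Thus $|\dot\zeta|\le C\|\dot A\|_\gamma$. Integrating over $[t',t_*]$ completes item 1.

*(4) The norm.* We have $\Gamma\ge\psi(t_*)^2/T\ge\log^2T/(9T)$. For $\lambda=0$, (16) and Lemma 7 now give item 3.

*(5) The Hamiltonian.* Suppose that (3) holds. Then $\phi$ is convex and $\phi(t_*)\le-\frac14\log T$. So $\dot\phi(0)\le-\frac{\log T}{4T}$, and
$$\sqrt{n(0)}=\sqrt{1+2\dot\phi(0)}\le1-\frac{\log T}{4T}.$$
At $t=0$, identity (10) holds with $\Pi=\mathbf e_1\mathbf e_1^\top$, $u=0$ and $Z=0$. Therefore
$$1-h=\|V(0)-\Pi\|^2+\|\beta(0)\|^2\ge\big(1-\sqrt{n(0)}\big)^2\ge\Big(\frac{\log T}{4T}\Big)^2 .$$

*(6) The momenta.* Let $t_1$ minimize $\phi$. Applying (18) at $t_*$ with a large constant $R$ gives $e^{\phi(t_1)}\le e^{\phi(t_*)}\le C\sqrt\Gamma$. Since $\dot\phi\ge-\frac12$ and $\phi(T)=O(1)$, we have $1<t_1<T$. So $n(t_1)=1$, and (7) gives $1-2\Gamma\le n\le1$ on $[0,t_1]$.

On this interval $\|V\|\le1$, so $\|a_1\|\le1+\int\|\beta\|\le1+\sqrt{T\Gamma}\le C\log T$.

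Choose $t\in[t_1-1,t_1]$ with $\|\beta(t)\|^2\le\Gamma$. At this time $\|V\|=1-o(1)$, $\|\beta\|\|a_1\|=o(1)$ and $\|\hat A\|\le C\sqrt\Gamma$. Writing $b_i$ for the columns of $B$, (3) gives
$$V=\sum_ib_i\big([a_i]_+-[a_1]_+\big)^\top+\beta[a_1]_+^\top .$$
Hence $\|B\|\|\hat A\|\ge1/2$ for large $T$. By (17), $\|B(t)\|\ge1/(C\sqrt\Gamma)\ge\sqrt T/(C\log T)$, which completes item 2. ∎
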